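# Rank-Adaptive Regularization for Weight Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms with a Kronecker-factored covariance, such as factored AROMA (Crammer & Chechik, 2012), learn an $m\times n$ similarity matrix in $O(m^2+n^2)$ memory. The mistake bound of factored AROMA multiplies a whitened norm of the comparator by the square root of a log-determinant $\lambda$, and gains nothing when the comparator has low rank. We keep the covariance recursion, change the prediction rule, and replace $\lambda$ by a term of order $k\log(1+\lambda/k)$, where $k$ is at most the rank of the comparator. The new bound is never larger than the old one. It needs no additional parameter or assumption, and costs a logarithmic factor in time. We show that it is optimal for deterministic algorithms up to a factor of 6. On a rank-one problem it gives $O(n\log n)$ mistakes, where the factored, full-covariance, trace-norm and Shampoo bounds all permit order $n^2$.

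## 1. Introduction

Two kinds of structure make a matrix model easier to learn. The inputs may be correlated or unevenly scaled, as word counts are. The matrix itself may have low rank, as happens when similarity is determined by a few latent topics. Online learning has largely treated the two separately.

Second-order methods address the first. The second-order Perceptron (Cesa-Bianchi et al., 2005) and AROW (Crammer et al., 2009) whiten their inputs, which for matrices takes $m^2n^2$ parameters. Crammer & Chechik (2012) reduced this cost with factored AROMA (f-AROMA), which whitens the two sides of the matrix separately. Shampoo (Gupta et al., 2018) also uses two factors, and its guarantees were sharpened by An et al. (2025), Xie et al. (2025) and Jiang et al. (2026). These analyses measure the comparator in a Frobenius or spectral norm.

Spectral methods address the second. Matrix exponentiated gradient (Tsuda et al., 2005) and its relatives (Cavallanti et al., 2010; Hazan et al., 2012; Foster et al., 2018; Herbster et al., 2020) have bounds in terms of the trace norm, and Gong et al. (2025) also adapt to the entropy of the comparator's spectrum. Their norms are fixed in advance, so a single dominant input direction can ruin the guarantee. For vectors, Gentile et al. (2007) proposed to combine second-order and multiplicative updates.

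In this paper we obtain both kinds of adaptation in one bound, which strengthens Theorem 2 of Crammer & Chechik (2012). The idea is that each covariance update shrinks the whitened sum of past inputs. The earlier analysis discards this shrinkage. We show that it is strong enough to control an exponential moment of the singular values of that sum. We then prove a matching lower bound.

**Notation:** We write $\|X\|_F$, $\|X\|_*$ and $\|X\|$ for the Frobenius, trace and spectral norms, $\sigma_j(X)$ for the singular values in decreasing order, and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$. Logarithms are natural. We use four standard facts (Bhatia, 1997):

- $\mathrm{Tr}\,e^{X+Y}\le \mathrm{Tr}(e^Xe^Y)$ for symmetric $X,Y$ (Golden–Thompson).
- $X\mapsto \mathrm{Tr}\,e^X$ is convex on symmetric matrices.
- $\langle X,Y\rangle\le\sum_j\sigma_j(X)\sigma_j(Y)$ (von Neumann).
- Multiplication by a matrix of spectral norm at most one increases no singular value.

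## 2. Problem Setting

We use the relative similarity model of Crammer & Chechik (2012). In round $i=1,\dots,N$ the learner sees a query $\mathbf q_i\in\mathbb R^m$ and two objects in $\mathbb R^n$, and guesses which object matches the query better. Let $\mathbf p_i=\mathbf p_i^+-\mathbf p_i^-$ be the better object minus the worse one. Thus the learner knows $\mathbf p_i$ up to sign and has to predict the sign. We assume only that $\mathbf q_i$ and $\mathbf p_i$ are nonzero.

A matrix $W$ errs in round $i$ if $\mathbf q_i^\top W\mathbf p_i\le0$. We denote the set of rounds with a mistake by $\mathcal M$ and its size by $M$. The learner is compared with the hinge loss of a fixed matrix $V\in\mathbb R^{m\times n}$,

$$L(V)=\sum_{i\in\mathcal M}\max\{0,\,1-\mathbf q_i^\top V\mathbf p_i\}.$$

All our algorithms change their state only after a mistake.

## 3. Regularization with a Factored Covariance

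We begin by recalling f-AROMA. It keeps positive definite matrices $\Lambda_i\in\mathbb R^{m\times m}$ and $\Omega_i\in\mathbb R^{n\times n}$, both initially the identity. Put

$$a_i=\mathbf q_i^\top\Lambda_{i-1}\mathbf q_i,\qquad b_i=\mathbf p_i^\top\Omega_{i-1}\mathbf p_i .$$

Written for the inverses, its covariance update is

$$\Lambda_i^{-1}=\Lambda_{i-1}^{-1}+\alpha_i\mathbf q_i\mathbf q_i^\top,\qquad \Omega_i^{-1}=\Omega_{i-1}^{-1}+\beta_i\mathbf p_i\mathbf p_i^\top, \tag{1}$$

where, for a parameter $r>0$,

$$\alpha_i=\frac{b_i}{nr},\qquad \beta_i=\frac{a_i}{mr}. \tag{2}$$

Define

$$\rho=r\max\{m,n\},\qquad D=r\min\{m\log\det\Omega_N^{-1},\ n\log\det\Lambda_N^{-1}\}.$$

When $m=n$, the ratio $D/\rho$ is simply $\log\det\Omega_N^{-1}$. The main theorem of Crammer & Chechik (2012) states that a mistake-driven version of f-AROMA satisfies

$$M\le L(V)+\sqrt{\mathrm{Tr}\left(V\Omega_N^{-1}V^\top\Lambda_N^{-1}\right)}\,\sqrt{4D}. \tag{3}$$

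Our proofs do not use (3).

Three other guarantees serve as benchmarks. With a full covariance, the second-order Perceptron and mistake-driven AROW bound $M-L(V)$ by

$$\sqrt{\Big(r\|V\|_F^2+\sum_{i\in\mathcal M}(\mathbf q_i^\top V\mathbf p_i)^2\Big)\log\det(I+\mathcal K/r)}, \tag{4}$$

where $\mathcal K$ is the Gram matrix of the inputs $\mathbf q_i\mathbf p_i^\top$, $i\in\mathcal M$. For the other two, let

$$\Sigma_q=\sum_{i\in\mathcal M}\|\mathbf p_i\|^2\mathbf q_i\mathbf q_i^\top,\qquad \Sigma_p=\sum_{i\in\mathcal M}\|\mathbf q_i\|^2\mathbf p_i\mathbf p_i^\top,\qquad \nu=\max\{\|\Sigma_q\|,\|\Sigma_p\|\}.$$

The regret bounds of Foster et al. (2018) and of one-sided Shampoo (see Jiang et al., 2026) have the respective leading terms

$$\|V\|_*\sqrt{\nu\log(m+n)}\qquad\text{and}\qquad \|V\|\,\mathrm{Tr}\big(\Sigma_q^{1/2}\big). \tag{5}$$

## 4. Adapting to the Rank

Let $\Theta_i$ be the sum of $\mathbf q_j\mathbf p_j^\top$ over the mistakes $j\le i$. For a scale $\tau>0$, define its whitened version and a potential,

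$$S_i=\tau^{-1/2}\Lambda_i^{1/2}\Theta_i\Omega_i^{1/2},\qquad \Phi(S)=\mathrm{Tr}\big(e^{SS^\top}-I\big)=\sum_j\big(e^{\sigma_j(S)^2}-1\big).$$

Bounds of the form (3) come from controlling $\sum_j\sigma_j(S_N)^2$. We control the larger quantity $\Phi(S_N)$ at essentially the same price. To do so we predict with a multiple of the gradient of the potential with respect to $\Theta_i$,

$$W_i=\exp\!\big(\Lambda_i\Theta_i\Omega_i\Theta_i^\top/\tau\big)\,\Lambda_i\Theta_i\Omega_i=\sqrt\tau\,\Lambda_i^{1/2}e^{S_iS_i^\top}S_i\,\Omega_i^{1/2}. \tag{6}$$

Predicting with such a gradient is the scheme of Grove et al. (2001). The exponential of a square is familiar from parameter-free learning (Chaudhuri et al., 2009; McMahan & Orabona, 2014), and Gong et al. (2025) applied it to matrices with a scalar normalization. Our use of Golden–Thompson follows Tsuda et al. (2005), and subtracting the identity to remove the dimension is in the spirit of Minsker (2017). The new ingredient is Lemma 2, which handles normalization by two changing matrices.

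### 4.1. Factored Weights

Our first algorithm, s(pectral)-AROMA, uses exactly the covariance recursion of f-AROMA.

> **Algorithm 1: spectral-AROMA**
>
> **Input:** $r>0$. Set $\tau=5\rho$.
>
> **Initialize:** $\Theta_0=0$, $\Lambda_0=I$, $\Omega_0=I$.
>
> **For** $i=1,\dots,N$:
> - Order the two objects using $W_{i-1}$ from (6).
> - If $\mathbf q_i^\top W_{i-1}\mathbf p_i\le0$, set $\Theta_i=\Theta_{i-1}+\mathbf q_i\mathbf p_i^\top$ and apply (1) with the weights (2). Otherwise keep the state.
>
> **Output:** $W_N$.

For $V\neq0$, define the whitened comparator and its *effective rank*,

$$\tilde V=\Lambda_N^{-1/2}V\Omega_N^{-1/2},\qquad k=\|\tilde V\|_*^2\big/\|\tilde V\|_F^2 .$$

Then $1\le k\le\operatorname{rank}V$ and $\|\tilde V\|_F^2=\mathrm{Tr}(V\Omega_N^{-1}V^\top\Lambda_N^{-1})$. Our main result is the following.

**Theorem 1** *For every $r>0$, every input sequence and every $V\ne0$, s-AROMA satisfies*

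$$M\le L(V)+\sqrt{\mathrm{Tr}\left(V\Omega_N^{-1}V^\top\Lambda_N^{-1}\right)}\;\sqrt{5\rho k\,\log\Big(1+\frac{D}{4\rho k}\Big)} . \tag{7}$$

Only the last factor differs from (3). It is at most $\sqrt{5D/4}$, so (7) is smaller than (3) for every comparator and every nonempty set $\mathcal M$. (As always with mistake bounds, each algorithm generates its own $\mathcal M$.) For fixed $k$, the log-determinant $D/\rho$ is replaced by its logarithm. The factor increases with $k$, so $\operatorname{rank}V$ may be substituted for $k$. The algorithm is told neither number.

The theorem also contains the trace-norm rate in (5). Suppose $m=n$ and $\rho\ge\nu$. Since $\Lambda_i,\Omega_i\preceq I$, we get $\Lambda_N^{-1},\Omega_N^{-1}\preceq2I$, and the last term of (7) is at most $2\|V\|_*\sqrt{5\rho\log(1+n)}$.

The proof rests on a one-step inequality. Its increment does not depend on $S$, and the step $t$ may be arbitrarily large.

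**Lemma 2** *Let $S\in\mathbb R^{m\times n}$, and let $u\in\mathbb R^m$, $v\in\mathbb R^n$ be unit vectors. Let $t>0$, $\eta\ge0$ and $x,y\ge5t^2$. Put $C=(I+xuu^\top)^{-1/2}$ and $E=(I+yvv^\top)^{-1/2}$. If $u^\top e^{SS^\top}Sv\le\eta t$, then*

$$\Phi\big(C(S+tuv^\top)E\big)\le\Phi(S)+\frac54\,\frac{(1+2\eta)\,t^2}{(1+x)(1+y)} .$$

**Proof:** Since $e^{SS^\top}S=Se^{S^\top S}$, the statement is unchanged when $(S,u,v,x,y)$ is replaced by $(S^\top,v,u,y,x)$. We may therefore assume that

$$u^\top e^{SS^\top}u\le v^\top e^{S^\top S}v. \tag{8}$$

We first bound the potential of $S'=(S+tuv^\top)E$, and then account for $C$.

*Step 1: reduction to a ratio.* Put $z=Sv$ and $\kappa=y/t^2\ge5$. As $E^2=I-vv^\top+vv^\top/(1+y)$, we have $S'S'^\top=SS^\top+\Delta$ with

$$\Delta=\frac{(z+tu)(z+tu)^\top}{1+y}-zz^\top=UKU^\top,\qquad U=[\,u\ \ z\,],\qquad K=\frac1{1+y}\begin{pmatrix}t^2&t\\t&-y\end{pmatrix}.$$

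For any $w$, Cauchy–Schwarz gives

$$(w^\top z+t\,w^\top u)^2\le(1+y)\big((w^\top z)^2+(w^\top u)^2/\kappa\big).$$

Hence $\Delta\preceq uu^\top/\kappa\prec I$. The scalar inequality $e^s\le1/(1-s)$ for $s<1$ now yields $e^\Delta\preceq(I-\Delta)^{-1}$. With $H=e^{SS^\top}$, Golden–Thompson gives

$$\Phi(S')-\Phi(S)\le\mathrm{Tr}\Big(H\big[(I-\Delta)^{-1}-I\big]\Big).$$

Let $h=u^\top z$ and $\mu=\|z\|^2$. Then

$$K^{-1}-U^\top U=\begin{pmatrix}\kappa-1&1/t-h\\1/t-h&-(1+\mu)\end{pmatrix}.$$

This matrix has determinant $-\Gamma$, where $\Gamma=(\kappa-1)(1+\mu)+(1/t-h)^2>0$. The Woodbury identity, which does not need $U$ to have full rank, gives $(I-\Delta)^{-1}-I=U(K^{-1}-U^\top U)^{-1}U^\top$. Therefore

$$\Phi(S')-\Phi(S)\le\frac{(1+\mu)\,u^\top Hu+2(1/t-h)\,u^\top Hz-(\kappa-1)\,z^\top Hz}{\Gamma}. \tag{9}$$

*Step 2: the numerator.* Fix an orthonormal eigenbasis of $S^\top S$. Let $Z\ge0$ be the random eigenvalue obtained by drawing an eigenvector with probability equal to its squared inner product with $v$. Then $\mu=\mathbb E Z$ and $z^\top Hz=\mathbb E[Ze^Z]$, while (8) says $u^\top Hu\le\mathbb E e^Z$.

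Since $Z$ and $e^Z$ are nonnegatively correlated, and $e^Z\le1+Ze^Z$,

$$\mu\,u^\top Hu\le z^\top Hz,\qquad u^\top Hu\le1+z^\top Hz .$$

The first of these, with $h^2\le\mu$ and Cauchy–Schwarz, gives

$$|h\,u^\top Hz|\le\sqrt{\mu\,(u^\top Hu)(z^\top Hz)}\le z^\top Hz .$$

By hypothesis, $u^\top Hz/t\le\eta$. So the numerator of (9) is at most

$$1+2\eta+(5-\kappa)\,z^\top Hz\le1+2\eta.$$

*Step 3: the denominator.* Using $\mu\ge h^2$ and minimizing over $h$,

$$\Gamma\ge(\kappa-1)+(\kappa-1)h^2+(1/t-h)^2\ge(\kappa-1)+\frac{\kappa-1}{\kappa t^2}=\frac{\kappa-1}{\kappa}\cdot\frac{1+y}{t^2}.$$

As $\kappa\ge5$, we conclude that

$$\Phi(S')-\Phi(S)\le\frac54\,\frac{(1+2\eta)\,t^2}{1+y}. \tag{10}$$

*Step 4: the left factor.* Let $\Pi=I-uu^\top$, so that $C^2=\frac1{1+x}I+\frac x{1+x}\Pi$. Convexity of the trace exponential, applied to $S'^\top C^2S'$, gives

$$\Phi(CS')\le\frac1{1+x}\Phi(S')+\frac x{1+x}\Phi(\Pi S').$$

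Now $\Pi S'=\Pi SE$, and both $\Pi$ and $E$ have norm at most one. Hence $\Phi(\Pi S')\le\Phi(S)$. Substituting (10) proves the lemma. ■

**Proof** (of Theorem 1)**:** Consider a round $i\in\mathcal M$, for now with arbitrary positive weights in (1). Set

$$u=\frac{\Lambda_{i-1}^{1/2}\mathbf q_i}{\sqrt{a_i}},\quad v=\frac{\Omega_{i-1}^{1/2}\mathbf p_i}{\sqrt{b_i}},\quad t_i=\sqrt{\frac{a_ib_i}\tau},\quad x_i=\alpha_ia_i,\quad y_i=\beta_ib_i,$$

and define $C,E$ as in Lemma 2. By (1), $\Lambda_i=\Lambda_{i-1}^{1/2}C^2\Lambda_{i-1}^{1/2}$. Thus $\Lambda_i^{1/2}=OC\Lambda_{i-1}^{1/2}$ for an orthogonal $O$, and likewise for $\Omega_i$. Together with (6), this gives

$$\Phi(S_i)=\Phi\big(C(S_{i-1}+t_iuv^\top)E\big),\qquad \mathbf q_i^\top W_{i-1}\mathbf p_i=\frac{a_ib_i}{t_i}\,u^\top e^{S_{i-1}S_{i-1}^\top}S_{i-1}v. \tag{11}$$

With the weights (2) we have $x_i=a_ib_i/(nr)$ and $y_i=a_ib_i/(mr)$. Both are at least $a_ib_i/\rho=5t_i^2$. Since round $i$ is a mistake, Lemma 2 applies with $\eta=0$.

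We sum the increments as in Lemma 3 of Crammer & Chechik (2012). We have

$$(\mathbf q_i^\top\Lambda_i\mathbf q_i)(\mathbf p_i^\top\Omega_i\mathbf p_i)=\frac{a_ib_i}{(1+x_i)(1+y_i)}\le mr\frac{y_i}{1+y_i}\le mr\log(1+y_i),$$

and $1+y_i=\det\Omega_i^{-1}/\det\Omega_{i-1}^{-1}$. The same holds with $n,x_i,\Lambda$ in place of $m,y_i,\Omega$. Therefore

$$\sum_{i\in\mathcal M}(\mathbf q_i^\top\Lambda_i\mathbf q_i)(\mathbf p_i^\top\Omega_i\mathbf p_i)\le D,\qquad\text{and so}\qquad\Phi(S_N)\le\frac{5D}{4\tau}=\frac D{4\rho}. \tag{12}$$

It remains to pass from the potential to the mistakes. Let $\pi_j=\sigma_j(\tilde V)/\|\tilde V\|_*$. This is a probability vector with $\sum_j\pi_j^2=1/k$. By the definition of the hinge loss and von Neumann's inequality,

$$M-L(V)\le\langle V,\Theta_N\rangle=\sqrt\tau\,\langle\tilde V,S_N\rangle\le\sqrt\tau\,\|\tilde V\|_*\sum_j\pi_j\sigma_j(S_N).$$

The function $\psi(s)=\sqrt{e^{s^2}-1}$ is increasing and convex on $[0,\infty)$, because

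$$\psi(s)^3\psi''(s)=e^{s^2}\big((1+s^2)e^{s^2}-1-2s^2\big)\ge0.$$

By Jensen's inequality and Cauchy–Schwarz,

$$\psi\Big(\sum_j\pi_j\sigma_j(S_N)\Big)\le\sum_j\pi_j\,\psi(\sigma_j(S_N))\le\sqrt{\Phi(S_N)/k}.$$

Inverting $\psi$, we obtain for any choice of weights

$$M\le L(V)+\|\tilde V\|_*\sqrt{\tau\log\big(1+\Phi(S_N)/k\big)}. \tag{13}$$

Substituting (12), $\tau=5\rho$ and $\|\tilde V\|_*=\sqrt k\,\|\tilde V\|_F$ gives (7). ■

The algorithm stores the same number of parameters as f-AROMA, and (1) takes $O(m^2+n^2)$ arithmetic operations by the Sherman–Morrison formula. The matrix exponential need not be formed during training. As in Arora & Kale (2007), we can apply a truncated series to a vector. Let $D_i$ be the value of $D$ after round $i$.

**Proposition 3** *In round $i$, replace the exponential in $W_{i-1}$ by the first $J_i$ terms of its Taylor series, where $J_i$ is the least positive integer with*

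$$2^{J_i}\ge2\Big(1+\frac{D_{i-1}}{2\rho}\Big)^3\sqrt{\frac{5\rho}{a_ib_i}}.$$

*Then the round takes $O(J_i(m^2+n^2))$ operations, and (7) holds with $2D$ in place of $D$.*

The last factor of (7) is then at most $\sqrt{5D/2}$, which is still below that of (3). If all input norms lie in $[1/X,X]$, then $J_i=O\big(\log(NX(m+n)(r+1/r))\big)$.

**Proof:** Each term of the series costs four matrix-vector products. We show by induction that the error in the score is at most $a_ib_i/2$.

If this held in all earlier rounds, then by (11) Lemma 2 applied to each earlier mistake with $\eta=1/2$. The argument for (12) gives $\Phi(S_{i-1})\le D_{i-1}/(2\rho)$. Let $\sigma=\|S_{i-1}\|$, so that $\sigma\le e^{\sigma^2}\le1+\Phi(S_{i-1})$. The formula for the score in (11) is valid in every round, and bounds the error by

$$\frac{a_ib_i}{t_i}\sum_{j\ge J_i}\frac{\sigma^{2j+1}}{j!}\le\frac{a_ib_i}{t_i}\,2^{-J_i}\sigma e^{2\sigma^2}\le\frac{a_ib_i}{t_i}\,2^{-J_i}\Big(1+\frac{D_{i-1}}{2\rho}\Big)^3\le\frac{a_ib_i}2 .$$

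Hence $\Phi(S_N)\le D/(2\rho)$, and (13) completes the proof. ■

### 4.2. Balanced Weights

Both (3) and (7) involve matrices defined by a coupled recursion. With other weights, Lemma 2 gives a bound in terms of plain second moments. Our second algorithm, b(alanced)-AROMA, is Algorithm 1 with a parameter $\epsilon>0$ and

$$\tau=5,\qquad\Lambda_0=I/\epsilon,\qquad\Omega_0=I/\epsilon,\qquad\alpha_i=\beta_i=w_i=\min\{1,\,a_i+b_i\}.$$

**Theorem 4** *Let $V=PQ^\top$ be any factorization of any matrix. Put*

$$F=\tfrac12\big(\|P\|_F^2+\|Q\|_F^2\big),\qquad R_i=\tfrac12\big(\|P^\top\mathbf q_i\|^2+\|Q^\top\mathbf p_i\|^2\big),$$

$$G=\log\det\Big(I+\frac1\epsilon\sum_{i\in\mathcal M}\mathbf q_i\mathbf q_i^\top\Big)+\log\det\Big(I+\frac1\epsilon\sum_{i\in\mathcal M}\mathbf p_i\mathbf p_i^\top\Big).$$

*On every sequence, b-AROMA satisfies*

$$M\le L(V)+\sqrt{5\log(1+G/2)}\,\Bigg(\epsilon F+\sqrt{\frac32\,G\sum_{i\in\mathcal M}R_i^2}\Bigg).$$

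The quantity $G$ is a sum of $m+n$ logarithms, whereas the log-determinant in (4) can have $mn$. In exchange, the size of a score is measured by $R_i\ge|\mathbf q_i^\top V\mathbf p_i|$.

**Proof:** We claim that a mistake raises the potential by at most $w_i^2/4$.

If $a_i+b_i\le1$, then $x_i,y_i\ge a_ib_i=5t_i^2$. Lemma 2 bounds the increase by $a_ib_i/4\le w_i^2/4$.

Otherwise $w_i=1$, $x_i=a_i$ and $y_i=b_i$, and

$$C(S_{i-1}+t_iuv^\top)E=\big[\,C\ \ \sqrt{a_i}\,Cu\,\big]\begin{pmatrix}S_{i-1}&0\\0&1/\sqrt5\end{pmatrix}\big[\,E\ \ \sqrt{b_i}\,Ev\,\big]^\top .$$

The two bracketed matrices have orthonormal rows. So the increase is at most $e^{1/5}-1<1/4$, which proves the claim.

Next, $\log\big((1+x_i)(1+y_i)\big)\ge\log(1+w_i^2)\ge\frac23w_i^2$. The left sides sum to $\log\det(\Lambda_N^{-1}/\epsilon)+\log\det(\Omega_N^{-1}/\epsilon)$, which is at most $G$ because $w_i\le1$. Hence $\sum_{\mathcal M}w_i^2\le\frac32G$ and $\Phi(S_N)\le G/2$. Finally,

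$$\|\tilde V\|_*\le\tfrac12\big(\|\Lambda_N^{-1/2}P\|_F^2+\|\Omega_N^{-1/2}Q\|_F^2\big)=\epsilon F+\sum_{i\in\mathcal M}w_iR_i .$$

Apply Cauchy–Schwarz to the sum and use (13) with $k\ge1$. The case $V=0$ is trivial. ■

For example, let the inputs have norm at most one, and suppose that $V$ has no hinge loss and $R_i\le R\le F$ in every round. Then $R\ge1$. Take $\epsilon=1/F$ and put $\bar G=(m+n)\log(1+MF)\ge\max\{1,G\}$. Theorem 4 gives $M\le25R^2\bar G\log(1+\bar G)$. This forces $\log(1+MF)=O(\log((m+n)F))$, and so

$$M=O(R^2B\log B),\qquad B=(m+n)\log\big((m+n)F\big).$$

The bound of Herbster et al. (2020) is linear in the analogue of $F$. Liu et al. (2020) also state a linear bound, although a logarithmic one appears to follow from their log-determinant analysis. Their method knows the objects and the margin in advance, and solves a semidefinite optimization problem for each update.

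## 5. Analytical Evaluation

We test Theorem 1 in two ways: against earlier guarantees on a concrete problem, and against all deterministic algorithms.

### 5.1. Rank-one similarity with uncentered features

Let $m=n=d+1$, with standard basis $e_0,\dots,e_d$. Let $\mathbf f,\mathbf g$ be unknown vectors with entry $0$ in coordinate $0$ and entries $\pm1$ elsewhere. Every pair $(j,l)\in\{1,\dots,d\}^2$ is presented once, in any order, as

$$\mathbf q=e_j+\gamma e_0,\qquad\mathbf p=f_jg_l\,(e_l+\gamma e_0).$$

The matrix $V=\mathbf f\mathbf g^\top$ has score exactly one in every round. For $\gamma=0$ this is the usual matrix completion problem. For $\gamma>0$ all objects share an uninformative feature.

**Proposition 5** *Choose $r$ so that $\rho=720\log(1+d^2)$, and let $d\ge\rho$. For both $\gamma=0$ and $\gamma=\sqrt d$, s-AROMA makes at most $240\,d\log(1+d^2)$ mistakes.*

**Proof:** If $\gamma=0$, then $a_i,b_i\le1$ throughout. If $\gamma=\sqrt d$, the first round is a mistake with $a_1=b_1=d+1\ge\rho$. Afterwards $\Lambda^{-1}\succeq I+\mathbf q_1\mathbf q_1^\top$, so $\mathbf q_1^\top\Lambda\mathbf q_1\le1$. Since $\|\mathbf q_i-\mathbf q_1\|\le\sqrt2$, we get $a_i\le(1+\sqrt2)^2<6$ for $i>1$. Likewise $b_i<6$.

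In both cases,

$$\mathbf f^\top\Lambda_N^{-1}\mathbf f=d+\frac1\rho\sum_{i\in\mathcal M}b_i\le2d+\frac{6M}\rho.$$

The same bound holds for $\mathbf g^\top\Omega_N^{-1}\mathbf g$, and hence for $\|\tilde V\|_F$. Also $D\le\sum_{\mathcal M}a_ib_i\le40d^2\le4\rho d^2$. Theorem 1 with $k=1$ gives $M\le(2d+6M/\rho)\,\rho/12$, that is, $M\le d\rho/3$. ■

For $\gamma=0$, the covariances of f-AROMA and of full-covariance AROW remain diagonal. Their weight matrices are then supported on the entries already seen, so every score is zero. They make $d^2$ mistakes, or half that in expectation with random tie-breaking. In particular, f-AROMA violates (7) for large $d$, so the algorithm had to change.

Trace-norm methods do well when $\gamma=0$. For $\gamma=\sqrt d$, however, the complexity terms of all four bounds in Section 3, evaluated at $V$, are at least $M$. This holds for every $r$ and every nonempty $\mathcal M$, so none of them limits the number of mistakes.

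- **Bound (3).** On coordinates $1,\dots,d$, the matrices $\Lambda_N^{-1}$ and $\Omega_N^{-1}$ are diagonal, say with entries $A_j$ and $B_l$. Thus $\|\tilde V\|_F^2=\sum_{j,l}A_jB_l$. Moreover $1=(e_j^\top\mathbf q_i)^2\le A_j\,\mathbf q_i^\top\Lambda_i\mathbf q_i$, and similarly for $\mathbf p_i$. The first part of (12) gives $D\ge\sum_{\mathcal M}1/(A_jB_l)$. By Cauchy–Schwarz, $\|\tilde V\|_F\sqrt D\ge M$.
- **Bound (4).** Here $\mathcal K\succeq I$, so the log-determinant is at least $M/(1+r)$. The other factor is $rd^2+M\ge(1+r)M$.
- **Bounds (5).** We have $\|V\|_*\sqrt\nu\ge d(d+1)\ge M$ and $\|V\|\,\mathrm{Tr}(\Sigma_q^{1/2})\ge d\sqrt M\ge M$.

### 5.2. A matching lower bound

For an arbitrary algorithm, define $\Theta_N$, $\Lambda_N$, $\Omega_N$ and $D$ by applying the updates of Algorithm 1 to its mistakes. The next result shows that the last factor of (7) has the right dependence on both $k$ and $D/\rho$.

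**Theorem 6** *Let $k,\ell\ge1$ be integers, $m=n\ge k2^\ell$ and $r>0$. For every deterministic algorithm there are a sequence and a matrix $V$, of rank and effective rank $k$, such that $D=\rho k(2^\ell-1)\log(1+2/\ell)$ and*

$$M\ge L(V)+\frac16\sqrt{\mathrm{Tr}\left(V\Omega_N^{-1}V^\top\Lambda_N^{-1}\right)}\;\sqrt{5\rho k\log\Big(1+\frac D{4\rho k}\Big)} .$$

**Proof:** We repeatedly pair equal states, as in lower bounds for online edge orientation (Ajtai et al., 1998). Let $\delta=\sqrt{2\rho/\ell}$.

The adversary keeps a partition of the coordinates for which $\Lambda$, $\Omega$ and $\Theta$ are block diagonal. A block of level $j$ supports vectors $f,g$ with

$$f^\top\Lambda^{-1}f=g^\top\Omega^{-1}g=1,\qquad f^\top\Theta g=s_j .$$

Initially there are $k2^\ell$ singleton blocks of level $0$, with $s_0=0$. The remaining coordinates are never used.

Take two blocks of level $j$, with vectors $(f_1,g_1)$ and $(f_2,g_2)$. Present

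$$\mathbf q=\sqrt\delta\,\Lambda^{-1}f_1,\qquad\mathbf p=\xi\sqrt\delta\,\Omega^{-1}g_2,$$

choosing $\xi\in\{\pm1\}$ so that the algorithm errs. In this round $a_i=b_i=\delta$, and the update affects only the union of the two blocks. For $f=f_1+\xi f_2$ and $g=g_1+\xi g_2$ we have $f^\top\mathbf q=g^\top\mathbf p=\sqrt\delta$. After the update,

$$f^\top\Lambda^{-1}f=g^\top\Omega^{-1}g=2+\delta^2/\rho=2+2/\ell,\qquad f^\top\Theta g=2s_j+\delta .$$

Normalizing $f$ and $g$ makes the union a block of level $j+1$, with $s_{j+1}=(s_j+\delta/2)/(1+1/\ell)$.

After $k(2^\ell-1)$ rounds there are $k$ blocks of level $\ell$, and

$$s_\ell=\frac{\ell\delta}2\Big(1-(1+1/\ell)^{-\ell}\Big)\ge\frac{\ell\delta}4=\sqrt{\rho\ell/8}.$$

Each round multiplies $\det\Lambda^{-1}$ and $\det\Omega^{-1}$ by $1+2/\ell$. This gives the stated value of $D$, and so $1+D/(4\rho k)\le2^\ell$.

Let $V=c\sum fg^\top$, summed over the $k$ final blocks. Take $c>0$ small enough that all scores of $V$ are at most one. Then $\tilde V$ has exactly $k$ nonzero singular values, all equal to $c$, and

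$$M-L(V)=\langle V,\Theta_N\rangle\ge ck\sqrt{\rho\ell/8}.$$

The last term of (7) is at most $ck\sqrt{5\rho\ell\log2}$. The ratio of the two is $\sqrt{40\log2}<6$. ■

## 6. Summary

The covariance factors of f-AROMA support a much stronger guarantee than was known. With a spectral prediction rule, the log-determinant $\lambda$ in the mistake bound drops to order $k\log(1+\lambda/k)$ for comparators of effective rank $k$. The memory is unchanged, the time grows by a logarithmic factor, and in high dimension no deterministic algorithm improves the bound by more than a constant. Our analysis covers mistake-driven learning from rank-one inputs. We leave open its extension to general convex losses and inputs of higher rank, for which the bounds in (5) also hold.
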